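# On the Margin of Monotone Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The monotone separation complexity $\mathsf{msep}(f)$ of a monotone boolean function is the least non-negative rank of $S_f^+-\varepsilon$ over all $\varepsilon>0$, where $S_f^+(x,y)$ counts the coordinates on which a 1-input $x$ exceeds a 0-input $y$. Fleming, Göös, Grosser and Robere showed that taking $\varepsilon<1$ can reduce this rank from exponential to polynomial. We ask how small $\varepsilon$ may have to be, and show that the answer is *doubly* exponential.

For a constant $\delta>0$, we give an explicit monotone function on $n$ variables with $\mathsf{msep}(f)=O(n)$ for which the rank is at least $2^{n^\delta}$ at every $\varepsilon\ge 2^{-2^{n^\delta}}$. Conversely, for every monotone function, a rank bound $r$ that holds at some $\varepsilon>0$ also holds at some $\varepsilon\ge2^{-2^{\mathrm{poly}(n,r)}}$. Our function has a monotone linear program with $O(n)$ variables and constraints, yet every rational monotone linear program for it takes $2^{\Omega(n^\delta)}$ bits to write down.

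## 1 Introduction

A *monotone linear program* for $f:\{0,1\}^n\to\{0,1\}$ is a system $As\le c+Bz$ in real variables $s$, with $B$ entrywise non-negative, that is feasible exactly for the inputs $z$ with $f(z)=1$. Such programs were studied by de Oliveira Oliveira and Pudlák [4] and by Hrubeš [10]. As in the theory of extended formulations, size is measured by the dimensions of the system, and the coefficients are free of charge.

Hrubeš showed that this size is governed by a non-negative rank. For $x\in f^{-1}(1)$ and $y\in f^{-1}(0)$ let $S_f^+(x,y):=\sum_i x_i(1-y_i)$, and put

$$\mathsf{msep}_\varepsilon(f):=\mathrm{rank}^+(S_f^+-\varepsilon\mathbb 1),\qquad \mathsf{msep}(f):=\min_{\varepsilon>0}\mathsf{msep}_\varepsilon(f).$$

Then $\mathsf{msep}(f)+n$ is polynomially related to $n$ plus the size of the smallest monotone linear program for $f$ [10]. We call $\varepsilon$ the *margin*.

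Fleming, Göös, Grosser and Robere [6] found the same parameter in proof complexity. They showed that Sherali-Adams refutations can be normalized to conical junta representations of $\mathsf{viol}-\varepsilon$, where $\mathsf{viol}$ counts falsified clauses. They also proved that the margin matters: the Generation function has polynomial $\mathsf{msep}$ but exponential $\mathsf{msep}_1$.

### 1.1 The Margin as a Resource

Once $\varepsilon=1$ is known to be insufficient, it is natural to ask where the benefit of lowering it ends.

> *How small must $\varepsilon$ be taken before $\mathsf{msep}_\varepsilon(f)$ comes close to $\mathsf{msep}(f)$?*

The evidence from neighbouring models suggests a singly exponential answer. Göös et al. [7] showed that low-degree Sherali-Adams needs exponentially large coefficients to simulate Resolution. Part [14] showed that, in the depth-three algebraic monotone calculus, Tseitin formulas on suitable expanders are hard at constant margin and easy at margin $2^{-\Theta(n\log n)}$.

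Moreover, factorizations made of rectangles never need more. If $S_f^+-\varepsilon\mathbb 1$ is a non-negative combination of $r$ rectangles, then by Cramer's rule the same rectangles achieve margin at least $1/(r+1)!$. This covers every factorization obtained from a conical junta by splitting its variables. A general factorization, however, involves exponentially many real numbers, and this argument does not apply to it.

### 1.2 Our Results

**Doubly Exponential Margins.** Our main result is that a singly exponential margin can be far from sufficient.

**Theorem 1.1.** *There is a constant $\delta>0$ such that for all sufficiently large $n$ there is an explicit total monotone function $f$ on $n$ variables with $\mathsf{msep}(f)=O(n)$ and*

$$\mathsf{msep}_\varepsilon(f)\ge 2^{n^\delta}\quad\text{for every }\varepsilon\ge 2^{-2^{n^\delta}}.$$

The function decides the winner of a mean-payoff game on a fixed weighted graph, given the set of edges that the maximizing player may use. By varying the weights we can move the drop in rank to intermediate scales.

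**Theorem 1.2.** *Let $N$ be sufficiently large, and let $Q$ be a power of two with $N^{24}\le Q\le 2^N$. There is an explicit arena with at most $N^{70}$ vertices, at most $N^{70}$ edges, and weights in $[-Q,Q]$, whose game function $f$ satisfies*

$$\mathsf{msep}_\varepsilon(f)\le 6N^{70}\ \text{ if }\ 0<\varepsilon\le 2^{-QN^{141}},\qquad\quad \mathsf{msep}_\varepsilon(f)\ge 2^{N^{1/8}}\ \text{ if }\ \varepsilon>2^{-Q/N^{23}}.$$

Thus the critical value of $\log(1/\varepsilon)$ is $Q$, up to factors polynomial in $N$. We have not optimized the exponents. The upper bound is a matrix form of the known reduction from mean-payoff games to linear programs with exponentially long coefficients [1, 17]. Our contribution is the lower bound.

**A Matching Bound.** No function needs a third exponential.

**Theorem 1.3.** *Let $f$ be a non-constant monotone function on $n$ variables. If $\mathsf{msep}(f)\le r$, then $\mathsf{msep}_\varepsilon(f)\le r$ for some $\varepsilon\ge 2^{-2^{O((n+r)^4)}}$.*

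So Theorem 1.1 is optimal up to a polynomial in the top exponent.

**Bit Complexity.** The margin also controls the cost of writing a program down.

**Corollary 1.4.** *Let $f$ and $\delta$ be as in Theorem 1.1.*

1. *$f$ has a rational monotone linear program with $O(n)$ variables and constraints.*
2. *Every rational monotone linear program for $f$ has binary encoding length $2^{\Omega(n^\delta)}$.*
3. *For every $\varepsilon>0$, any non-negative combination of rectangles equal to $S_f^+-\varepsilon\mathbb 1$ has $2^{\Omega(n^\delta)}$ terms.*

Both ways of measuring programs are in use. The size in [4, 10] ignores bit length, while Sheshadri [19] charges for it in circuits built from monotone linear programs. Corollary 1.4 shows that for a single program the two measures are exponentially far apart.

**Techniques.** The lifting theorems [8, 12] used in [6] have an additive error, which would swamp our margins. Indeed, the identity $\mathsf{viol}-\varepsilon=\mathsf{viol}\cdot(1-\varepsilon/\mathsf{viol})$ shows that arbitrarily small high-degree terms suffice to refute any unsatisfiable formula. Such terms must therefore be removed exactly.

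We prove a lifting theorem in which each variable carries a bit and a *label* from an exponentially large group. The dependence on the labels is controlled only up to a constant factor, but the degree in the bits is controlled exactly. We then show that some coefficient must double whenever the labels are allowed to grow by a polynomial amount. The doubling is in the spirit of the staged argument of [7]. Here, however, the variables are reused, so there can be exponentially many stages.

### 1.3 Paper Outline

Section 2 gives definitions. Section 3 proves the upper bounds. Section 4 proves the lower bounds, using the lifting theorem proved in Appendix A.

## 2 Preliminaries

### 2.1 Non-negative Rank and Games

**Non-negative Rank.** We write $\mathrm{rank}^+(M)$ for the least number of non-negative rank-1 matrices that sum to $M$. It is infinite if $M$ has a negative entry. Clearly $\mathsf{msep}_{\varepsilon'}(f)\le\mathsf{msep}_\varepsilon(f)+1$ for $\varepsilon'\le\varepsilon$. For vectors $\alpha\ge\alpha'\ge0$ and $\beta\ge\beta'\ge0$ we have

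$$\mathrm{rank}^+(\alpha\otimes\beta-\alpha'\otimes\beta')\le2,\tag{1}$$

since this matrix equals $(\alpha-\alpha')\otimes\beta+\alpha'\otimes(\beta-\beta')$.

**Mean-Payoff Games.** An *arena* is a directed multigraph with integer edge weights $w(e)$ and a start vertex. Each vertex belongs to Max or to Min, and each Min vertex has an outgoing edge. An input $z$ is a subset of the edges leaving Max vertices.

A token begins at the start vertex and is repeatedly moved along an edge by the owner of its current vertex, where Max may only use edges in $z$. Max wins if the play is infinite and the $\liminf$ of the average weight is non-negative. The *game function* outputs 1 if Max has a winning strategy. It is total and monotone.

Mean-payoff games are positionally determined [5]. Treating dead ends as negative loops, this gives the following subgraphs, in which every vertex is reachable from the start.

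- For a 1-input $x$, a subgraph $G_x$ that keeps one edge of $x$ at each of its Max vertices and all edges at each of its Min vertices. All its cycles have weight at least $0$.
- For a 0-input $y$, a subgraph $G_y$ that keeps all edges of $y$ at each of its Max vertices and one edge at each of its Min vertices. All its cycles have weight at most $-1$.

### 2.2 Conical Juntas with Labels

Fix $N$ *nodes* and a finite abelian group $\Gamma$. A *configuration* $z=(\ell,b)\in\Gamma^N\times\{0,1\}^N$ gives each node a label and a bit. A *conjunction* $J$ reads some nodes and tests that their labels and bits have prescribed values. Its degree is the number of nodes it reads.

Let $\chi_S(b)=(-1)^{\sum_{i\in S}b_i}$. For $h=\sum_S\hat h(S)\chi_S$ let $\|h\|=\sum_S|\hat h(S)|$.

**Definition 2.1.** A function $h$ on configurations is *$D$-flat* if, for every $\ell$, the function $h(\ell,\cdot)$ has degree less than $D$ and $\|h(\ell,\cdot)-1\|\le1/2$.

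Flat functions take values in $[1/2,3/2]$. Flatness is preserved by taking convex combinations and by fixing bits.

**Definition 2.2.** Let $Z$ be a set of configurations. A *$(d,\varepsilon)$-representation* of $F:Z\to\mathbb R$ is an identity

$$h_*F=\sum_J c_J\,J\,h_J\qquad\text{on }Z,\tag{2}$$

where $J$ ranges over conjunctions of degree less than $d$, all $c_J\ge0$, the empty conjunction has coefficient at least $\varepsilon$, and $h_*$ and all $h_J$ are $8d$-flat.

## 3 Upper Bounds

### 3.1 Small Factorizations for Mean-Payoff Games

**Theorem 3.1.** *Let $f$ be the game function of an arena with $V$ vertices, $E$ edges and weights in $[-W,W]$, where $W\ge1$ is an integer. For $\varepsilon=(E+1)^{-3V^2W-1}$ we have $\mathsf{msep}_\varepsilon(f)\le4E+V$, with rational factors.*

*Proof.* Let $K=E+1$. Let $u_x(i)$ be the least weight of a walk from the start to $i$ in $G_x$. Let $v_y(i)$ be the greatest weight of such a walk in $G_y$ under the modified weights $Vw(e)+1$, for which $G_y$ has no positive cycle. Both vanish at the start vertex, and $|u_x|\le VW$ and $|v_y|\le2V^2W$.

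Put $\alpha_i(x)=K^{-Vu_x(i)}$ and $\beta_i(y)=K^{v_y(i)}$, with value 0 when $i$ is outside the subgraph. For an edge $e$ from $i$ to $j$,

$$[\![e\in G_x]\!]\,K^{-Vw(e)}\alpha_i\le\alpha_j,\qquad [\![e\in G_y]\!]\,K^{Vw(e)+1}\beta_i\le\beta_j.\tag{3}$$

Define the matrices $P_i=\alpha_i\otimes\beta_i$ and $P_e=[\![e\in G_x]\!][\![e\in G_y]\!]P_i$. For Max edges, also define $P'_e=[\![e\in G_x]\!](1-y_e)P_i$.

At a vertex common to $G_x$ and $G_y$, the edge chosen by its owner either lies in both subgraphs or is a Max edge missing from $y$. Hence $\sum_iP_i=\sum_eP_e+\sum_eP'_e$. Since $P_{\rm start}=\mathbb 1$, it follows that

$$\begin{aligned}\tfrac1\varepsilon S_f^+-\mathbb 1={}&K\sum_{e\text{ of Max}}\big(K^{3V^2W}x_e(1-y_e)-P'_e\big)+\sum_e\big(P_{\mathrm{head}(e)}-KP_e\big)\\&+\sum_i\big(K-\mathrm{indeg}(i)-[\![i=\mathrm{start}]\!]\big)P_i .\end{aligned}$$

Terms in the first sum have non-negative rank at most 2 by (1), because $\alpha_i\le K^{V^2W}$ and $\beta_i\le K^{2V^2W}$. The same holds in the second sum by (1) and (3). The coefficients in the third sum are non-negative. $\square$

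### 3.2 A Doubly Exponential Margin Always Suffices

We describe a factorization with few real variables and apply quantifier elimination. Similar reductions appear in [2, 11].

**Theorem 1.3.** *Let $f$ be a non-constant monotone function on $n$ variables. If $\mathsf{msep}(f)\le r$, then $\mathsf{msep}_\varepsilon(f)\le r$ for some $\varepsilon\ge 2^{-2^{O((n+r)^4)}}$.*

*Proof.* A factorization $S_f^+(x,y)-\varepsilon=\langle a(x),b(y)\rangle$ says that every vector $(1,x,a(x))$ is orthogonal to every vector $(-\varepsilon,\mathbf 1-y,-b(y))$. So $\mathsf{msep}_\varepsilon(f)\le r$ if and only if

$$\exists P\ \ \forall x\in f^{-1}(1),\,y\in f^{-1}(0)\ \ \exists a,b\in\mathbb R^r_{\ge0}:\quad P(1,x,a)=(1,x,a),\quad P^\top(-\varepsilon,\mathbf 1-y,-b)=0,$$

where $P$ is a square matrix of order $1+n+r$. For the forward direction, let $P$ be the orthogonal projection onto the span of the first family. For the converse, the two conditions are separate, so $a$ can be chosen as a function of $x$ and $b$ as a function of $y$. Together the conditions imply orthogonality.

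Membership in $f^{-1}(1)$ or $f^{-1}(0)$ is a boolean combination of equations setting a coordinate to 0 or 1. We thus have a formula in one free variable with quantifier blocks of sizes $k_1=(1+n+r)^2$, $k_2=2n$ and $k_3=2r$. Its polynomials have degree at most 2 and coefficients $\pm1$. By [3, Theorem 14.16], such a formula has a quantifier-free equivalent whose polynomials have integer coefficients of bit length $\tau\le2^{O(k_1k_2k_3)}$.

The set of $\varepsilon>0$ satisfying the formula is non-empty and bounded. Its supremum is therefore a positive root of one of these polynomials that is not identically zero. By Cauchy's bound it is at least $2^{-\tau-1}$, so the set contains some $\varepsilon\ge2^{-\tau-2}$. $\square$

## 4 Lower Bounds

We first construct a design for a pebbling formula that is very close to a pseudo-distribution. We then apply it exponentially many times to a labelled problem, and finally lift that problem to a game.

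### 4.1 A Nearly Non-negative Design for Pebbling

A *pebbling graph* is a layered DAG in which every vertex is a sink or has two successors in the next layer. It has a distinguished non-sink *top* vertex in layer 0. Under a boolean assignment, a vertex is *stuck* if it has value 1 and its two successors have value 0.

**Lemma 4.1.** *For every integer $t\ge1$ and every $0<\theta<1$ there is a pebbling graph with $O(t^5\log(2/\theta))$ vertices and a signed measure $\Lambda$ of total mass 1, supported on assignments with top value 1 and all sink values 0, such that the marginal of $\Lambda$ on any set of at most $t$ vertices*

1. *vanishes on every assignment that gives a vertex value 1 and both its successors value 0, and*
2. *has negative mass (the total absolute value of its negative entries) at most $\theta$.*

The proof uses the random disjoint paths on a grid from [6, Section 4.1]. We extrapolate the number of paths to zero, as in symmetric lower bounds such as [9].

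*Proof.* Let $k$ be a power of two with $5t^2\le k<10t^2$, and let $R$ be least with $2(4/5)^{R-1}\le\theta$. Take a grid of width $k$ made of $R$ *blocks* of $t+2$ rows, followed by a final row. Each grid node is either disabled, or active with a pointer to a node in the next row. The final row is always disabled. A *pattern* prescribes the states of at most $t$ nodes outside the final row.

Fix a block, a node $j$ in its first row, and a node $j'$ in the row after it. Define a distribution $\pi_e^{j,j'}$ on states of the block as follows.

- Activate a uniform $e$-subset of each row, conditioned on $j$ being active.
- Join consecutive active sets by uniform bijections.
- Point all active nodes of the last row to $j'$.

Let $\lambda_e$ be the Lagrange coefficients with $p(0)=\sum_{e=t+1}^{2t+1}\lambda_ep(e)$ for all polynomials $p$ of degree at most $t$. Put

$$\Delta^{j,j'}=\sum_{e=t+1}^{2t+1}\lambda_e\pi_e^{j,j'},\qquad \pi^{j,j'}=\pi_{2t}^{j,j'}.$$

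Both have total mass 1.

**Claim 4.2.** *Let $C$ be a pattern inside the block.*

- *(a) $|\Delta^{j,j'}(C)|\le2\pi^{j,j'}(C)$.*
- *(b) If $C$ gives a pointer to a node in the last row, then $\Delta^{j,j'}(C)=0$.*
- *(c) If $C$ only disables nodes, then $\Delta^{j,j'}(C)$ is $0$ when $C$ reads $j$, and at least $1$ otherwise.*

We finish the lemma before proving the claim. Let $j_1$ be the first node of the grid. Let $j_2,\dots,j_{R+1}$ be independent uniform nodes in the first rows of blocks $2,\dots,R$ and in the final row. For $s\le R$ define

$$\Theta_s=\mathbb E\big[\pi^{j_1,j_2}\otimes\cdots\otimes\pi^{j_{s-1},j_s}\otimes\Delta^{j_s,j_{s+1}}\otimes(\text{all later nodes disabled})\big].$$

Let $\Lambda=\sum_s\omega_s\Theta_s$, where $\omega_s=\frac15(\frac45)^{s-1}$ for $s<R$ and $\omega_R=(\frac45)^{R-1}$. These weights sum to 1, and $\sum_{s'>s}\omega_{s'}=4\omega_s$ for $s<R$. Let $\Pi$ be the probability distribution that uses $\pi$ in every block.

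Suppose a pattern $C$ has a node $u$ pointing to a node that is disabled by $C$ or lies in the final row. Then $\Theta_s(C)=0$ for every $s$. This follows from (b) if $u$ is in the last row of block $s$. Otherwise no state in the support of $\Theta_s$ extends $C$.

Now let $C$ be any pattern. Let $s$ be the last block in which $C$ prescribes a pointer, with $s=1$ if there is none. Let $C'$ be the part of $C$ in blocks $1,\dots,s$. We have $\Theta_{s'}(C)=0$ for $s'<s$. By (a) we have $|\Theta_s(C)|\le2\Pi(C')$, and by (c) we have $\Theta_{s'}(C)\ge0$ for $s'>s$. There are three cases.

- If $s=R$, then $\Lambda(C)\ge-2\omega_R\Pi(C)\ge-\theta\,\Pi(C)$.
- If $s<R$ and $C$ has a pointer in the last row of block $s$, then $\Theta_s(C)=0$ by (b). Hence $\Lambda(C)\ge0$.
- Otherwise $C'$ is independent of $j_{s+1}$. Under $\Pi$, each node in a later block is active with probability $2t/k$. So (c) and a union bound give $\Theta_{s'}(C)\ge(1-2t^2/k)\Pi(C')\ge\Pi(C')/2$ for all $s'>s$. Hence $\Lambda(C)\ge(-2\omega_s+4\omega_s/2)\Pi(C')=0$.

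Summing over $C$, every marginal on at most $t$ grid nodes has negative mass at most $\theta$.

Finally, we pass to a pebbling graph by inserting binary trees, as in [6, Section 4.2]. Make each grid node $u$ outside the final row the root of a complete binary tree whose leaves are the $k$ nodes of the next row. An internal vertex of this tree gets value 1 if $u$ is active and the vertex lies on the path from $u$ to its target. The top is $j_1$, and the sinks are the final row. The graph has $O(Rtk^2)$ vertices.

Each value depends on the state of a single grid node, so property 2 is inherited. A vertex can be stuck only if its successors are grid nodes and the root of its tree points to one of them, which is disabled. This gives property 1. $\square$

*Proof of Claim 4.2.* Call a node *forced* if it is $j$, has a pointer in $C$, or is the target of such a pointer within the block. Suppose $C$ disables a forced node, or has two pointers with the same target inside the block, or has a last-row pointer other than $j'$. Then $\pi_e^{j,j'}(C)=0$ for all $e$, and the claim holds.

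Otherwise, let row $i$ have $a_i$ forced nodes and $o_i$ nodes disabled by $C$. Let $l_i$ be its number of targets for $i\ge2$, and put $l_1=1$. Note that $l_i\le a_i\le t+1$. Writing $(x)_a$ for the falling factorial, for $t+1\le e\le k$ we have

$$\pi_e^{j,j'}(C)=k\prod_{i}\frac{(e)_{a_i}(k-e)_{o_i}}{(k)_{a_i+o_i}\,(e)_{l_i}}=k\prod_i\frac{(k-e)_{o_i}\prod_{c=l_i}^{a_i-1}(e-c)}{(k)_{a_i+o_i}}.$$

This is a polynomial in $e$ of degree at most $t$, so $\Delta^{j,j'}(C)$ is its value at $e=0$.

For (a), compare $e=0$ with $e=2t$. Each $c\le t$ satisfies $c\le2t-c$. The remaining factors change by a ratio of at most $(1-2t/(k-t))^{-t}\le2$.

For (b), there are $t+1$ rows $i\ge2$, so one of them has $l_i=0$. The last such row has $a_i\ge1$, because it is either the last row of the block or followed by a row with a target. It contributes the factor $e$.

For (c), if $C$ does not read $j$ then the value at $0$ is $k/(k-o_1)\ge1$. $\square$

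### 4.2 Lower Bound for Climbing

In the *Climbing problem* the nodes are $\mathbb Z_N$ and $\Gamma=\mathbb Z_Q\times\mathbb Z_N^2$. The label of node $i$ consists of a *height* $p_i$ and two *successors* $s_i,s_i'$. The node is *active* if $b_i=1$. It is *stuck* if it is active and both its successors are inactive.

For $1\le T<Q$, let $Z_T$ be the set of configurations in which all heights lie in $\{0,\dots,T\}$ and both successors of each active node $i$ have height $p_i+1$, as integers. On $Z_T$ define

$$\mathsf{viol}(z)=(1-b_0)+\sum_i b_i(1-b_{s_i})(1-b_{s'_i}).$$

This is always at least 1, since a highest active node is stuck.

**Theorem 4.3.** *Let $N$ be sufficiently large and $d=\lfloor N^{1/8}\rfloor$. If $\mathsf{viol}:Z_T\to\mathbb R$ has a $(d,\varepsilon)$-representation, then $\varepsilon\le3(N+1)\,2^{-\lfloor (T-1)/N\rfloor}$.*

*Proof.* Fix a representation (2). Call $J$ *alive at height $\tau$* if it accepts some $z\in Z_T$ in which all heights are at most $\tau$, node 0 is active, and no node read by $J$ is stuck. Let $\Psi(\tau)$ be the largest $c_J$ among such $J$.

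The empty conjunction is alive at height 1, so $\Psi(1)\ge\varepsilon$. Evaluating (2) at a configuration accepted by $J$ gives $c_J/2\le\frac32(N+1)$, so $\Psi(\tau)\le3(N+1)$. It therefore suffices to prove

$$\Psi(\tau+N)\ge2\Psi(\tau)\qquad\text{whenever }1\le\tau\le T-N.\tag{4}$$

Let $J_0$ attain $\Psi(\tau)$, with witness $z$, and let $I$ be the set of nodes it reads. Let $O$ consist of node 0 and the successors of active nodes of $I$, with the nodes of $I$ removed. Then $|O|\le2d$.

Take the graph of Lemma 4.1 with $t=11d$ and $\theta=(2N)^{-d}/(80d)$. It has $O(d^6\log N)$ vertices, so $2d$ copies of it fit in $N-3d$ nodes. Define a family of configurations with fixed labels as follows.

- Nodes of $I$ keep their labels and bits from $z$. Inactive nodes of $O$ do too.
- Each active node $o\in O$ keeps its height and bit, and becomes the top of its own copy of the graph. The rest of the copy is placed on unused nodes.
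- In the copy at $o$, a vertex has height $p_o$ plus its layer, and non-sinks have their successors from the graph. Sinks are inactive, and the bits other than those of the top and the sinks are *free*.
- All remaining nodes are inactive at height 0. Unspecified successors are arbitrary.

For every setting of the free bits, the configuration lies in $Z_T$, has heights at most $\tau+N$, has node 0 active, and is accepted by $J_0$. Only vertices of the copies can be stuck.

Let $\Lambda$ be the product of the measures from Lemma 4.1 over the copies, and write $\Lambda(\psi)$ for the integral of $\psi$. Property 1 holds for the product. Its marginals on at most $t$ bits have negative mass at most

$$\tfrac12\big((1+2\theta)^{2d}-1\big)\le4d\theta=:\theta'.$$

We apply $\Lambda$ to (2) and estimate the terms.

*The left side.* Each product of a term of $\mathsf{viol}$ with a character of $h_*$ depends on at most $8d+3\le t$ bits. By property 1, $\Lambda(h_*\mathsf{viol})=0$.

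*Conjunctions not alive at height $\tau+N$.* Whenever such a $J$ accepts a member of our family, a node read by $J$ is stuck. This is visible in the at most $3d$ bits of these nodes and their successors. Including a character of $h_J$ gives at most $11d=t$ bits. So $\Lambda(Jh_J)=0$, however large $c_J$ is.

*Alive conjunctions.* On our family, flatness lets us write

$$h_J=c+\sum_{S\ne\emptyset}|\hat h_J(S)|(1\pm\chi_S),\qquad \tfrac12\le c\le\tfrac32,\qquad\sum_{S\neq\emptyset}|\hat h_J(S)|\le\tfrac12 .$$

The bound on negative mass gives $\Lambda(Jh_J)\ge c\Lambda(J)-\theta'\ge-\frac52\theta'$. For $J_0$ we have $\Lambda(J_0)=1$, so $\Lambda(J_0h_{J_0})\ge\frac14$.

At most $(2N)^d$ conjunctions agree with the fixed labels. Therefore

$$0\ \ge\ \tfrac14\Psi(\tau)-\tfrac52\theta'(2N)^d\,\Psi(\tau+N)\ =\ \tfrac14\Psi(\tau)-\tfrac18\Psi(\tau+N),$$

which is (4). $\square$

### 4.3 Lifting to Mean-Payoff Games

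We use an index gadget whose label is shared additively. Alice holds $x=(a,u)\in[m]^N\times\Gamma^N$. Bob holds tables $y=(\sigma,v)\in\{0,1\}^{N\times m}\times\Gamma^{N\times m}$. Write $\sigma_a=(\sigma_{i,a_i})_i$ and $v_a=(v_{i,a_i})_i$, and let

$$g(x,y)=(u-v_a,\ \sigma_a).$$

**Theorem 4.4.** *Let $N$ be sufficiently large, $m=N^{20}$, $|\Gamma|\le4^N$, $1\le d\le N/8$ and $\varepsilon>0$. Let $M$ be a matrix indexed by all of Alice's inputs and at least half of Bob's. Suppose $F:Z\to\mathbb R$ satisfies $M(x,y)=F(g(x,y))$ whenever $g(x,y)\in Z$. If $\mathrm{rank}^+(M-\varepsilon\mathbb 1)\le N^{4d}$, then $F$ has a $(d,\varepsilon)$-representation.*

The proof is in Appendix A.

*Proof of Theorem 1.2.* Let $\Gamma=\mathbb Z_Q\times\mathbb Z_N^2$ and $m=N^{20}$. A *site of node $i$* consists of $i$, an index in $[m]$, and two successor shares in $\mathbb Z_N$.

Alice's input selects one site $\xi_i$ of each node, together with a height share $\bar u_i\in\{0,\dots,Q-1\}$. Bob's input determines, for every site $\xi$, whether it is active, its two successor nodes, and a height share $\bar v(\xi)\in\{0,\dots,Q-1\}$.

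The arena has the following parts, with weights 0 unless stated.

- The start vertex belongs to Max and has an edge to each site of node 0.
- A site $\xi$ belongs to Min and has an edge to $(\xi,j,j')$ for all nodes $j,j'$.
- The vertex $(\xi,j,j')$ belongs to Max and has an edge to $(\xi,\eta,\eta')$ for all sites $\eta$ of $j$ and $\eta'$ of $j'$.
- The vertex $(\xi,\eta,\eta')$ belongs to Min and has edges to the *ladders* from $\xi$ to $\eta$ and from $\xi$ to $\eta'$.
- On the ladder from $\xi$ to $\eta$, Max chooses between parallel edges of weights $0$ and $2^l$, for $l=0,\dots,\log_2Q$ in turn. A final Min edge of weight $-Q$ leads to $\eta$.

There are $N^{23}$ sites, so the arena has at most $N^{70}$ vertices and at most $N^{70}$ edges. The upper bound now follows from Theorem 3.1, since $(3N^{140}Q+1)\log_2(N^{70}+1)\le QN^{141}$.

For the lower bound, we map the players' inputs to inputs of the game function $f$.

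*Alice's 1-input.* Alice includes the edge from the start to $\xi_0$, and all edges from $(\xi_i,j,j')$ to $(\xi_i,\xi_j,\xi_{j'})$. On each ladder from $\xi_i$ to $\xi_j$ she includes the edges spelling $Q+\bar u_i-\bar u_j$ in binary. With these edges Max can always move. A passage from $\xi_i$ to $\xi_j$ has weight $\bar u_i-\bar u_j$, so the total weight stays bounded and Max wins.

*Bob's 0-input.* Bob includes all Max edges except the following.

1. Edges from the start to inactive sites.
2. Edges from $(\xi,j,j')$ to $(\xi,\eta,\eta')$, where $\xi$ is active with successors $(j,j')$ and both $\eta$ and $\eta'$ are inactive.
3. On a ladder from an active $\xi$ to a site $\eta$ of one of its successors, the edges that disagree with the binary expansion of $Q+\bar v(\xi)-\bar v(\eta)-1$.

Min plays by naming the true successors and then heading for an active site. Either Max runs out of moves, or every passage has weight $\bar v(\xi)-\bar v(\eta)-1$ and the mean weight is negative. So Min wins.

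Let $M(x,y)$ be the entry of $S_f^+$ at these two inputs, that is, the number of Alice's edges that Bob omits. Put $T=\lfloor Q/(2Nm)\rfloor$, and keep only those inputs of Bob whose $Nm$ height shares are all less than $Q-T$. By a union bound, at least half of his inputs remain.

Suppose $g(x,y)\in Z_T$ for such a $y$. There is no wrap-around modulo $Q$, so $p_i=\bar u_i-\bar v(\xi_i)$ as integers. For an active node $i$ with successor $j$, the equation $p_j=p_i+1$ then says that both players spell the same number on the ladder. Hence omissions of type 3 contribute nothing, while types 1 and 2 contribute exactly $\mathsf{viol}(g(x,y))$.

Let $d=\lfloor N^{1/8}\rfloor$. If $\mathsf{msep}_\varepsilon(f)<2^{N^{1/8}}$, then $\mathrm{rank}^+(M-\varepsilon\mathbb 1)\le N^{4d}$. Theorems 4.4 and 4.3 give

$$\varepsilon\le3(N+1)\,2^{-Q/(2N^{22})+2}\le2^{-Q/N^{23}},$$

where the last step uses $Q\ge N^{24}$. $\square$

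*Proof of Theorem 1.1.* Apply Theorem 1.2 with $N=\lfloor n^{1/70}\rfloor$ and $Q=2^N$, and add dummy variables to reach $n$. The dummy variables increase each rank by at most $n$ and do not decrease it. We may take $\delta=1/600$. $\square$

*Proof of Corollary 1.4.* (1) Take a rational factorization $S_f^+(x,y)-\varepsilon=\langle a(x),b(y)\rangle$ of size $O(n)$, and let $L$ be the span of the vectors $(1,x,a(x))$. Consider the program

$$0\le z'\le z,\qquad a\ge0,\qquad(1,z',a)\in L.$$

It is feasible for every 1-input $z$. If $z$ is a 0-input, then $L$ is orthogonal to $(-\varepsilon,\mathbf 1-z,-b(z))$. A solution would give $0=-\varepsilon-\langle a,b(z)\rangle$, which is impossible.

(2) Let $As\le c+Bz$ be a program of encoding length $\lambda$. For a 0-input $y$, minimize $\sum_iz_i(1-y_i)$ over its solutions $(s,z)$ with $z\in[0,1]^n$. The optimum is positive, since otherwise some $z\le y$ would be feasible, and then so would $y$. It is therefore at least $\varepsilon=2^{-\mathrm{poly}(\lambda+n)}$ [18, Chapter 10].

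Fix a solution $s(x)$ for each 1-input $x$. By duality, $S_f^+(x,y)-\varepsilon$ is a non-negative combination of 1 and the slacks of the constraints at $(s(x),x)$, with coefficients depending only on $y$. So $\mathsf{msep}_\varepsilon(f)\le\lambda+2n+1$, and Theorem 1.1 forces $\lambda\ge2^{\Omega(n^\delta)}$.

(3) Fix the $r$ non-empty rectangles and maximize $\varepsilon\ge0$ over their non-negative coefficients. This is a bounded linear program in $r+1$ variables with a 0/1 constraint matrix and an integer right-hand side. Its optimum is positive, so by Cramer's rule it is at least $1/(r+1)!$. Theorem 1.1 now forces $r\ge2^{\Omega(n^\delta)}$. $\square$

## A Lifting with Labels

In this appendix we prove Theorem 4.4. Throughout, $m=N^{20}$, $\kappa=N^5$, $q=N^3$ and $\Omega=[m]\times\Gamma$. A *subcube* $\rho$ fixes $|\rho|$ coordinates of $\Omega^N$, and $1_\rho$ is its indicator. Expectations and the norms $\|\cdot\|_2$ and $\|\cdot\|_q$ refer to uniform distributions. We use two standard inequalities.

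- Martingale differences satisfy $\|\sum_iX_i\|_q^2\le(q-1)\sum_i\|X_i\|_q^2$ [16].
- A polynomial $X$ of degree $s$ in independent uniform signs satisfies $\|X\|_q\le(q-1)^{s/2}\|X\|_2$ [13, Theorem 9.21].

**Reweighting the Rows.** The first lemma replaces the decomposition into blockwise-dense pieces in [8, 12]. That decomposition leaves an error set. We instead rescale the rows, in the manner of matrix scaling, which makes the error $\zeta$ arbitrarily small.

**Lemma A.1.** *Let $A_1,\dots,A_r:\Omega^N\to\mathbb R_{\ge0}$ and $\zeta>0$. There are functions $\varphi_k:\Omega^N\to[0,1]$ and numbers $c_{k,\rho}\ge0$, for $|\rho|<d$, such that with $w=1-\sum_k\varphi_k$:*

1. *$wA_k=\varphi_k\cdot\big(\zeta+\sum_\rho c_{k,\rho}1_\rho\big)$ for every $k$;*
2. *$\mathbb E[\varphi_k\mid\rho]\le\kappa^{|\rho|-d}$ for every subcube $\rho$, with equality if $c_{k,\rho}>0$.*

*Proof.* Choose $B>\kappa^d\max_{k,x}A_k(x)$. For a vector $c$ with entries $c_{k,\rho}\in[0,B]$, put

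$$C_k=\zeta+\sum_\rho c_{k,\rho}1_\rho,\qquad w=\Big(1+\sum_kA_k/C_k\Big)^{-1},\qquad\varphi_k=wA_k/C_k .$$

Then $w=1-\sum_k\varphi_k$, and item 1 holds.

Consider the map that adds $\mathbb E[\varphi_k\mid\rho]-\kappa^{|\rho|-d}$ to each $c_{k,\rho}$ and clips the result to $[0,B]$. It is continuous, so by Brouwer's theorem it has a fixed point. There, a positive increment would force $c_{k,\rho}=B$. But then $\varphi_k\le A_k/B<\kappa^{-d}$ on $\rho$, so the increment is negative, a contradiction. A negative increment forces $c_{k,\rho}=0$. This proves item 2 for $|\rho|<d$, and it is trivial for $|\rho|\ge d$. $\square$

**Random Tables.** Next, a function that is not concentrated on any subcube looks almost constant through a random table.

**Lemma A.2.** *Let $\varphi\ge0$ be a function of at most $N$ coordinates in $\Omega$, with $\mathbb E[\varphi\mid\rho]\le\mu\kappa^{|\rho|}$ for all subcubes $\rho$. Fix labels $\ell$, let $(\sigma,v)$ be uniform, and put*

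$$G(b)=\sum_S\chi_S(b)\,\mathbb E_a\big[\varphi(a,\ell+v_a)\chi_S(\sigma_a)\big].$$

*Then $\|G-\mathbb E\varphi\|\le\mu/N$, except with probability at most $2^{-q}$.*

*Proof.* Write $\varphi=\sum_R\varphi^R$, where $\varphi^R=\sum_{R'\subseteq R}(-1)^{|R\setminus R'|}\,\mathbb E[\varphi\mid a,u_{R'}]$. Put

$$U_{R,S}=\mathbb E_a[\varphi^R(a,\ell+v_a)\chi_S(\sigma_a)].$$

Then $U_{\emptyset,\emptyset}=\mathbb E\varphi$, and $\|G-\mathbb E\varphi\|$ is at most the sum of all the other $|U_{R,S}|$.

Let $s=|R\cup S|$, and average first over the indices outside $R\cup S$. This writes $U_{R,S}$ as an average of $m^s$ terms, each bounded by $2^{|R|}\mu\kappa^s$ by hypothesis. Each term depends on one table entry $(\sigma_{i,a_i},v_{i,a_i})$ for each $i\in R\cup S$. It has mean zero in each of these entries when the others are fixed.

Grouping the terms by one index $a_i$ therefore gives $m$ martingale differences. Applying the martingale inequality once for each $i\in R\cup S$ yields

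$$\|U_{R,S}\|_q\le2^{|R|}\mu\big(\kappa\sqrt{q/m}\big)^s=2^{|R|}\mu N^{-3.5s}.$$

Summing over $(R,S)\neq(\emptyset,\emptyset)$ gives $\mu\big((1+5N^{-3.5})^N-1\big)\le\mu/(2N)$. Markov's inequality for the $q$-th moment finishes the proof. $\square$

**Removing High Degrees.** Multiplying by the full parity turns a high-degree character into a function of low rank, as in the rank method for Nullstellensatz lifting [15]. We will project away a subspace containing all such terms. The next lemma shows that this changes little.

**Lemma A.3.** *Let $P$ be an orthogonal projection on $\mathbb R^{[m]^N}$ of rank at most $\gamma m^N$. Let $H(a)=\chi_{[N]}(\sigma_a)$ for a uniform $\sigma$. Then $\|PH\|_2\le2\gamma^{1/4}$, except with probability at most $2^{-q}$.*

*Proof.* We have $X:=\|PH\|_2^2=m^{-N}\sum_{a,a'}P(a,a')H(a)H(a')$. Let $X_S$ collect the pairs $a,a'$ that differ exactly on $S$. It has degree at most $2|S|$ in the signs $(-1)^{\sigma_{i,j}}$.

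Let $P_S$ be the average of the principal submatrices of $P$ obtained by fixing the indices outside $S$. Its eigenvalues lie in $[0,1]$ and its trace is at most $\gamma m^{|S|}$. So the squares of its entries sum to at most $\gamma m^{|S|}$.

Each coefficient of $X_S$ is $m^{-|S|}$ times a sum of $2^{|S|}$ entries of $P_S$, and different monomials use different entries. Hence $\|X_S\|_2^2\le\gamma(2/m)^{|S|}$. By hypercontractivity,

$$\|X\|_q\le\sqrt\gamma\,\big(1+q\sqrt{2/m}\big)^N\le2\sqrt\gamma .$$

So $X\le4\sqrt\gamma$, except with probability at most $2^{-q}$. $\square$

*Proof of Theorem 4.4.* Write $M(x,y)-\varepsilon=\sum_{k=1}^rA_k(x)B_k(y)$ with non-negative factors and $r\le N^{4d}$. Choose $\zeta>0$ so that $\zeta\sum_kB_k(y)\le\varepsilon/8$ for all columns $y$, and apply Lemma A.1. Put $\varphi_0=1$.

We consider the pairs $(k,\rho)$ with $k\ge1$ and $|\rho|<d$, for which we set $\mu_{k,\rho}=\kappa^{|\rho|-d}$. We also consider the pair $(0,\emptyset)$, with $\mu_{0,\emptyset}=1$.

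*Choosing a column.* For each label vector $\ell$, let $P_\ell$ be the orthogonal projection onto the span of the functions

$$a\mapsto\varphi_k(a,\ell+v_a)\,\psi(a),$$

where $0\le k\le r$ and $\psi$ is independent of some $8d$ coordinates. It depends on $v$ but not on $\sigma$. Its rank is at most $\gamma m^N$, where $\gamma=(r+1)(N/m)^{8d}\le2N^{-148d}$.

Apply Lemma A.3 to every $P_\ell$. Apply Lemma A.2, with $\mu=\mu_{k,\rho}$, to every restriction $\varphi_k|_\rho$ and every $\ell$, and call the resulting polynomials $G_{k,\rho,\ell}$. There are $2^{O(N^2)}$ events, each failing with probability at most $2^{-N^3}$. So we can fix a column $y=(\sigma,v)$ of $M$ for which none fails.

Let $W_\ell=H\cdot(H-P_\ell H)$, the product being pointwise. Since $H^2=1$, we have $\|W_\ell-1\|_2\le3N^{-37d}$. Define a linear map from functions on $\Omega^N$ to functions on configurations by

$$(\mathcal T\phi)(\ell,b)=2^N\,\mathbb E_a\big[W_\ell(a)\,\phi(a,\ell+v_a)\,[\![\sigma_a=b]\!]\big].$$

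The value at $z$ involves only rows $x$ with $g(x,y)=z$. Hence

$$\mathcal T\big(wM(\cdot,y)\big)=F\cdot\mathcal Tw\qquad\text{on }Z.\tag{5}$$

*The image of a piece.* Let $\rho$ fix the coordinates in $I$, with indices $a_I=\alpha$. Together with $y$ it determines the labels and bits on $I$. Let $J_\rho$ be the conjunction that tests for them. Expanding $[\![\sigma_a=b]\!]$ in characters outside $I$ gives

$$\mathcal T(\varphi_k1_\rho)=(2/m)^{|I|}J_\rho\,\tilde G_{k,\rho,\ell},$$

where

$$\tilde G_{k,\rho,\ell}(b)=\sum_{S\cap I=\emptyset}\chi_S(b)\,\mathbb E_a\big[W_\ell(a)\varphi_k(a,\ell+v_a)\chi_S(\sigma_a)\ \big|\ a_I=\alpha\big].$$

Fix $\ell$ consistent with $J_\rho$. If $|S|\ge8d$, then the function $\psi(a)=H(a)\chi_S(\sigma_a)[\![a_I=\alpha]\!]$ is independent of the coordinates in $S$. The coefficient of $\chi_S$ is proportional to $\langle H-P_\ell H,\varphi_k\psi\rangle$, which is zero. So $\tilde G_{k,\rho,\ell}$ has degree less than $8d$.

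There are at most $N^{8d}$ other coefficients. By Cauchy-Schwarz, each differs from the corresponding coefficient of $G_{k,\rho,\ell}$ by at most $m^{d/2}\|W_\ell-1\|_2\le3N^{-27d}$. Since $\mu_{k,\rho}\ge N^{-5d}$, we obtain

$$\big\|\tilde G_{k,\rho,\ell}-\mathbb E[\varphi_k\mid\rho]\big\|\le2\mu_{k,\rho}/N.\tag{6}$$

If $c_{k,\rho}>0$ then $\mathbb E[\varphi_k\mid\rho]=\mu_{k,\rho}$. In that case (6) shows that $\mathcal T(\varphi_k1_\rho)$ is a positive multiple of $J_\rho$ times an $8d$-flat function. (On labels inconsistent with $J_\rho$, take this function to be 1.)

*The representation.* Taking $\rho=\emptyset$ in (6) gives, at every $\ell$, the bounds $\|\mathcal T\varphi_0-1\|\le2/N$ and $\|\mathcal T\varphi_k\|\le2N^{-5d}$ for $k\ge1$. Thus $h_*:=\mathcal Tw$ has degree less than $8d$ and $\|h_*-1\|\le4/N$. By (5) and Lemma A.1, on $Z$ we have

$$h_*F=\Big(\varepsilon h_*+\zeta\sum_{k\ge1}B_k(y)\,\mathcal T\varphi_k\Big)+\sum_{k\ge1,\,\rho}B_k(y)\,c_{k,\rho}\,\mathcal T(\varphi_k1_\rho).$$

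By the choice of $\zeta$, the expression in parentheses is $\varepsilon$ times an $8d$-flat function. Collecting the terms with the same conjunction takes convex combinations of flat functions, and so yields a $(d,\varepsilon)$-representation. $\square$

## References

[1] Xavier Allamigeon, Pascal Benchimol, Stéphane Gaubert, and Michael Joswig. Combinatorial simplex algorithms can solve mean payoff games. *SIAM J. Optim.*, 24(4), 2014.

[2] Sanjeev Arora, Rong Ge, Ravindran Kannan, and Ankur Moitra. Computing a nonnegative matrix factorization – provably. In *STOC*, 2012.

[3] Saugata Basu, Richard Pollack, and Marie-Françoise Roy. *Algorithms in Real Algebraic Geometry*. Springer, second edition, 2006.

[4] Mateus de Oliveira Oliveira and Pavel Pudlák. Representations of monotone boolean functions by linear programs. *ACM Trans. Comput. Theory*, 11(4), 2019.

[5] Andrzej Ehrenfeucht and Jan Mycielski. Positional strategies for mean payoff games. *Int. J. Game Theory*, 8, 1979.

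[6] Noah Fleming, Mika Göös, Stefan Grosser, and Robert Robere. On semi-algebraic proofs and algorithms. In *ITCS*, 2022.

[7] Mika Göös, Alexandros Hollender, Siddhartha Jain, Gilbert Maystre, William Pires, Robert Robere, and Ran Tao. Separations in proof complexity and TFNP. *J. ACM*, 71(4), 2024.

[8] Mika Göös, Shachar Lovett, Raghu Meka, Thomas Watson, and David Zuckerman. Rectangles are nonnegative juntas. *SIAM J. Comput.*, 45(5), 2016.

[9] Dima Grigoriev. Complexity of Positivstellensatz proofs for the knapsack. *Comput. Complex.*, 10(2), 2001.

[10] Pavel Hrubeš. On ε-sensitive monotone computations. *Comput. Complex.*, 29(2), 2020.

[11] Pavel Hrubeš. On the complexity of computing a random boolean function over the reals. *Theory Comput.*, 16, 2020.

[12] Pravesh Kothari, Raghu Meka, and Prasad Raghavendra. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. In *STOC*, 2017.

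[13] Ryan O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[14] Fedor Part. Nonnegative rank bounds for the algebraic monotone calculus. arXiv:2611.01055, 2026.

[15] Toniann Pitassi and Robert Robere. Lifting Nullstellensatz to monotone span programs over any field. In *STOC*, 2018.

[16] Emmanuel Rio. Moment inequalities for sums of dependent random variables under projective conditions. *J. Theoret. Probab.*, 22, 2009.

[17] Sven Schewe. From parity and payoff games to linear programming. In *MFCS*, 2009.

[18] Alexander Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[19] Karthik Sheshadri. Exponential lower bounds for DAG-like Lovász–Schrijver proofs with squares. arXiv:2607.23471, 2026.
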